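# Observer-Based Leader-Follower Tracking with Rough Leader Inputs: What the Adaptive Gain Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed input observers allow the followers in a multi-agent system to reconstruct the leader's input and use it for tracking. The adaptive signum observer of Yan and Fang is known to converge when this input has a bounded rate of change. This paper asks what the observer does, and what its gain measures, when the input is arbitrary. We consider any locally integrable input and any leader-rooted directed graph. We prove that the largest gain and the integrated estimation error are both equivalent to the best trade-off between Lipschitz constant and $L^1$ error among approximations of the input, up to network-dependent constants and an initial-state term. This yields necessary and sufficient conditions for bounded gains and for vanishing average error. On a fixed graph, we then establish asymptotically exact first- and second-order tracking for uniformly continuous inputs, for inputs of uniformly bounded local variation and, almost surely, for Brownian inputs, although the gains may diverge. For a chirp $\phi(t^\gamma)$ with $\phi$ nonconstant, periodic and $C^1$, the estimation error vanishes if and only if $\gamma<2$. For $\gamma>2$, the estimates converge to the median of $\phi$, and tracking fails unless the median equals the mean.

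## 1. Introduction

In a leader-follower multi-agent system (MAS), a group of followers must reproduce the motion of a leader that only a few of them can observe. Distributed observers are a standard means of spreading the missing information (Hong et al., 2008). Yan and Fang (2019a) proposed to estimate the leader's *input*, through a signum term whose gain integrates the local disagreement, and to feed this estimate to the other observers and the controller. The closest guarantees for exactly following a signal that has no known model are of two types.

- *Designs with a known bound.* Cao and Ren (2012) choose a signum gain above a known bound on the leader's velocity or acceleration. Distributed differentiators estimate higher derivatives under a known bound on the next derivative (Aldana-López et al., 2025; Aldana-López, 2026).

- *Designs with an unknown bound.* Li et al. (2013) adapt the gain to a bounded leader input on undirected graphs. Yan and Fang (2019a,b) apply such adaptation to the input itself, again on undirected graphs, and require a bounded input derivative. Nematollahi et al. (2026) treat directed graphs with a continuous adaptive protocol, for bounded signals with bounded derivatives. For a single plant, adaptive $\lambda$-tracking tolerates measurement noise but settles for a prescribed nonzero accuracy (Ilchmann and Ryan, 1994).

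All of these results assume that the signal to be followed has a bounded derivative. This is natural for a position, but much less so for an input, which may switch between commands or wander randomly. For such inputs, the usual Lyapunov proof has no finite gain to compare against. Yet the observer remains well defined. We therefore ask: *which property of the leader's input does the adaptive gain measure, and which inputs can the unmodified observer handle?*

Our contribution is two-fold. First, we determine the order of the largest gain and of the integrated error for each individual locally integrable input, on every leader-rooted directed graph (Theorem 3.2). Both are given by one approximation functional of the input. The gains are bounded exactly when the input is a Lipschitz function plus an integrable one. These statements persist under switching among finitely many such graphs with a dwell time.

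Second, on a fixed graph, we show that diverging gains can still deliver exact tracking. The key is an error bound that does not depend on the ratios between the followers' gains (Theorem 3.4). We also find the almost sure error rate for a Brownian input and the threshold at which estimation of a chirp breaks down. To our knowledge, these questions have not been considered before.

Several ingredients are borrowed. The functional is a Peetre $K$-functional (Bergh and Löfström, 1976). Maximum-type Lyapunov functions are standard in consensus (Moreau, 2004). Bounding a self-tuned parameter in terms of itself is familiar from online learning (Auer et al., 2002), and the tendency of sign feedback to seek a median goes back to Robbins and Monro (1951).

Section 2 fixes the notation. Section 3 analyzes the observer and first-order tracking, and Section 4 treats second-order agents. Section 5 works out examples, and Section 6 concludes.

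## 2. Notation

The maximum norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$. We set $\mathrm{Sgn}(s)=\{s/|s|\}$ for $s\ne0$ and $\mathrm{Sgn}(0)=[-1,1]$.

The leader is agent $0$, and the followers are $1,\dots,N$. Follower $i$ listens to follower $j$ with weight $a_{ij}\ge0$ and to the leader with weight $b_i\ge0$. Symmetry is not assumed. Let $L$ be the Laplacian of $[a_{ij}]$, $B=\mathrm{diag}(b_i)$, $H=L+B$ and $\bar b=\max_ib_i$. The following is assumed throughout.

**Assumption 2.1.** The graph is leader-rooted, i.e., every follower can be reached from the leader by a directed path.

Then $H$ is a nonsingular M-matrix, so $-H$ is Hurwitz and $H^{-1}$ is entrywise nonnegative (Berman and Plemmons, 1994, Ch. 6). Hence $g=H^{-1}\mathbf 1$ has positive entries. Let $\bar g=\max_ig_i$.

The letters $c,C$ denote positive constants that depend only on the weights and on the adaptation rates $\tau_i$ below. They may change from line to line. We write $P\asymp Q$ for $cQ\le P\le CQ$.

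**Lemma 2.2.** *If $|z_i|/g_i=\max_j|z_j|/g_j=M>0$, then $\mathrm{sgn}(z_i)(Hz)_i\ge M$.*

**Proof:** We may assume $z_i>0$. The vector $Mg-z$ is nonnegative and its $i$th entry is zero. The off-diagonal entries of $H$ are nonpositive, so $M-(Hz)_i=(H(Mg-z))_i\le0$. ∎

**Lemma 2.3.** *Let $\dot\chi=F\chi+Gy$ with $F$ Hurwitz. If $\sup_{0\le h\le1}\|\int_t^{t+h}(y-y_*)\|\to0$ for a constant vector $y_*$, then $\chi\to-F^{-1}Gy_*$.*

**Proof:** After subtracting the equilibrium, we may assume $y_*=0$. Integration by parts in the variation-of-constants formula gives $\chi(t+h)=e^{Fh}\chi(t)+o(1)$, uniformly in $h\in[0,1]$. Since $e^F$ has spectral radius less than one, $\chi\to0$. ∎

We also use the fact that a maximum of finitely many absolutely continuous functions is absolutely continuous. Almost everywhere (a.e.), its derivative equals that of each function attaining the maximum.

## 3. First-order Leader-follower Tracking

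### 3.1 Problem Formulation and Algorithm

The agents obey $\dot x_i=u_i\in\mathbb R$ for $i=0,\dots,N$, where $u_0$ is only assumed to be locally integrable on $[0,\infty)$. In the scheme of Yan and Fang (2019a), follower $i$ uses the controller and position observer

$$u_i=-k_1(x_i-\hat x_i)+\hat u_i,\tag{1}$$

$$\dot{\hat x}_i=-k_0\Big[\sum_ja_{ij}(\hat x_i-\hat x_j)+b_i(\hat x_i-x_0)\Big]+\hat u_i,\tag{2}$$

with $k_0,k_1>0$. The estimate $\hat u_i$ of $u_0$ is produced by

$$\begin{aligned}&\dot{\hat u}_i=-s_i-d_i\xi_i,\qquad \xi_i\in\mathrm{Sgn}(s_i),\qquad \dot d_i=\tau_i|s_i|,\\ &s_i=\sum_ja_{ij}(\hat u_i-\hat u_j)+b_i(\hat u_i-u_0),\end{aligned}\tag{3}$$

where $\tau_i>0$ and $d_i(0)\ge0$. This is the input observer of their second-order design. Their first-order observer takes the same form, with $lb_i$ in place of $b_i$, once its internal state is eliminated. We set their parameter $l$ to $1$.

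A solution is a locally absolutely continuous function satisfying (3) a.e. The right-hand side is measurable in time, upper semicontinuous with compact convex values, and of linear growth. Solutions therefore exist on $[0,\infty)$ (Filippov, 1988). Our results hold for every solution.

Let $e_u=\hat u-u_0\mathbf 1$, so that $s=He_u$, and define

$$E(T)=\int_0^T\|e_u\|\,dt,\qquad D(T)=\max_id_i(T),\qquad R=\|\hat u(0)\|+D(0).$$

The adaptation law gives

$$E(T)\le CD(T),\qquad D(T)\le R+CE(T).\tag{4}$$

We will compare these quantities with

$$K(T)=\inf_f\Big\{|f(0)|+\mathrm{Lip}(f)+\int_0^T|u_0-f|\,dt\Big\},$$

where $f$ ranges over Lipschitz functions on $[0,T]$. The function $K$ is nondecreasing and depends only on $u_0$.

### 3.2 Gain Analysis

Given a locally Lipschitz comparison function $f$, put

$$z=\hat u-f\mathbf 1,\qquad \zeta_i=|z_i|/g_i,\qquad M=\max_i\zeta_i,\qquad \rho=\bar b\,|u_0-f|.$$

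Let $\iota(t)$ be the first index at which $\zeta_i(t)=M(t)$. Since $s_i=(Hz)_i-b_i(u_0-f)$,

$$\|s\|+\|e_u\|\le C(M+\rho),\qquad M\le C(\|e_u\|+\rho).\tag{5}$$

**Lemma 3.1.** *For a.e. $t$ and every $i$, $g_i|\dot\zeta_i|\le|\dot f|+d_i+|s_i|$. For a.e. $t$ with $M>\rho$,*

$$|s_\iota|\ge M-\rho,\qquad g_\iota\dot M\le|\dot f|-d_\iota.\tag{6}$$

**Proof:** The first claim follows from $\dot z_i=-s_i-d_i\xi_i-\dot f$. If $M>\rho$, Lemma 2.2 gives $\mathrm{sgn}(z_\iota)s_\iota\ge M-\rho>0$. Hence $\xi_\iota=\mathrm{sgn}(z_\iota)$, and $g_\iota\dot M=\mathrm{sgn}(z_\iota)\dot z_\iota\le|\dot f|-d_\iota$. ∎

The following theorem identifies what the gain measures.

**Theorem 3.2.** *For every locally integrable $u_0$ and every $T>0$,*

$$R+D(T)\ \asymp\ R+E(T)\ \asymp\ R+K(T).$$

**Proof:** By (4), it suffices to compare $E$ with $K$.

*Upper bound.* Fix $f$ with $\mathrm{Lip}(f)=w$ and a number $\kappa>R+|f(0)|+w+\int_0^T\rho$. Put

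$$X=\kappa+\int_0^TM,\qquad S=\sup_{[0,T]}M.$$

By (4) and (5), $E(T)+D(T)\le CX$ and $M(0)\le C\kappa$. We will show that $X\le C\kappa$.

Where $M>\rho$, we use (6). Where $M\le\rho$, we have $\|s\|\le C\rho$ and use the first claim of Lemma 3.1. Together, these give

$$M\dot M+\bar g^{-1}d_\iota M\,1_{\{M>\rho\}}\le C\big(wM+(X+S)\rho\big)\tag{7}$$

a.e. on $[0,T]$. Integrating up to an arbitrary time yields $S^2\le C\kappa(X+S)$. Since $\kappa\le X$, this implies $S\le CX$. Integrating up to $T$ now yields

$$\int_{[0,T]\cap\{M>\rho\}}d_\iota M\le C\kappa X.\tag{8}$$

For $\lambda>0$, split $[0,T]$ into three sets.

- Where $M\le2\rho$, the integral of $M$ is at most $2\kappa$.
- Where $M>2\rho$ and $d_\iota\le\lambda$, we have $M\le2|s_\iota|$ by (6). The adaptation law gives $\int_{\{d_i\le\lambda\}}|s_i|\le\lambda/\tau_i$, so the integral of $M$ is at most $C\lambda$.
- On the remaining set, (8) bounds the integral of $M$ by $C\kappa X/\lambda$.

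Therefore,

$$X\le3\kappa+C\lambda+C\kappa X/\lambda.\tag{9}$$

The choice $\lambda=\sqrt{\kappa X}$ gives $X\le C\sqrt{\kappa X}$, and so $X\le C\kappa$. Taking the infimum over $\kappa$ and $f$ proves $E(T)\le C(R+K(T))$.

*Lower bound.* Fix $i$, and let $\dot p=-p-s_i$ with $p(0)=0$. Both $\max_{[0,T]}|p|$ and $\int_0^T|p|$ are at most $\int_0^T|s_i|$. The function $f_i=\hat u_i-p$ satisfies $\dot f_i=p-d_i\xi_i$. Thus, on $[0,T]$,

$$|f_i(0)|\le R,\qquad \mathrm{Lip}(f_i)\le Cd_i(T),\qquad\int_0^T|u_0-f_i|\le CE(T).\tag{10}$$

With (4), this gives $K(T)\le C(R+E(T))$. ∎

The theorem leads to necessary and sufficient conditions. One of them uses the mean increment of the input at time scale $1/T$,

$$\Omega(T)=\sup_{0<h\le1/T}\frac1T\int_0^T|u_0(t+h)-u_0(t)|\,dt.$$

**Corollary 3.3.**

*(a) All gains are bounded if and only if $u_0$ is the sum of a Lipschitz function on $[0,\infty)$ and a function in $L^1(0,\infty)$.*

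*(b) The average error $E(T)/T$ tends to zero if and only if $K(T)/T\to0$. For bounded $u_0$, this holds if and only if $\Omega(T)\to0$.*

**Proof:** (a) Such a decomposition makes $K$ bounded. Conversely, suppose that $K$ is bounded. By the Arzelà–Ascoli theorem, near-minimizers for $T=1,2,\dots$ have a locally uniformly convergent subsequence. Its limit $f$ is Lipschitz, and $u_0-f\in L^1(0,\infty)$.

(b) The first equivalence is immediate. For the second, the triangle inequality gives

$$\int_0^{T-h}|u_0(t+h)-u_0(t)|\,dt\le2\int_0^T|u_0-f|+hT\,\mathrm{Lip}(f).\tag{11}$$

Applied on $[0,T+1]$, this shows that $T\Omega(T)\le2K(T+1)$ for $T\ge1$.

Now let $|u_0|\le A$ and $\bar u(t)=T\int_0^{1/T}u_0(t+h)\,dh$. Then $\int_0^T|u_0-\bar u|\le T\Omega(T)$ and $\int_0^T|\dot{\bar u}|\le T^2\Omega(T)$. For $w>0$, let $f$ solve $\dot f\in w\,\mathrm{Sgn}(\bar u-f)$ with $f(0)=\bar u(0)$. We have $|f|\le A$, and integrating the derivative of $(\bar u-f)^2/2$ gives

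$$w\int_0^T|\bar u-f|\le\int_0^T(\bar u-f)\dot{\bar u}\le2AT^2\Omega(T).$$

Optimizing over $w$, we obtain

$$\tfrac12T\Omega(T)\le K(T+1),\qquad K(T)\le A+T\Omega(T)+T\sqrt{8A\Omega(T)}.\tag{12}$$

The claim follows. ∎

**Remark 1.** Consider a centralized estimator that knows $u_0$ in advance and is charged for the initial value, peak rate and integrated error of its output. Its least possible cost is $K(T)$. Up to the initial-state term, the gain and error of (3) stay within a constant factor of this cost, for every input and all horizons at once. The bounded-gain case of Yan and Fang (2019a) corresponds to a zero integrable part in Corollary 3.3(a). •

### 3.3 Convergence Analysis

A small average error does not exclude recurring bursts, so tracking requires a local estimate. The difficulty is that some gains may remain bounded while others diverge at different rates. The next bound is unaffected by this.

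**Theorem 3.4.** *For every Lipschitz function $f$ on $[0,\infty)$,*

$$\limsup_{t\to\infty}\|e_u(t)\|\le C\limsup_{t\to\infty}|u_0(t)-f(t)|,\tag{13}$$

$$\limsup_{t\to\infty}\int_t^{t+1}\|e_u\|\le C\limsup_{t\to\infty}\int_t^{t+1}|u_0-f|.\tag{14}$$

*The constant $C$ does not depend on $f$, $u_0$ or the initial state.*

**Proof:** Let $w=\mathrm{Lip}(f)$, and let $U$ be the set of followers with $d_i\to\infty$. The function $\psi=\sum_{i\notin U}|s_i|$ is integrable on $[0,\infty)$. By (5), it suffices to bound $M$. In each case, we may assume that the right-hand side is finite.

*Proof of (13).* Take $\theta>\eta>\limsup\rho$. Consider late times at which $M>\theta$, and apply (6). If $\iota\in U$, then $\dot M\le-1/\bar g$. If $\iota\notin U$, then $\dot M\le Cw$ and $\psi\ge\theta-\eta$, which can happen only on a set of finite measure.

The derivative of the nonnegative function $(M-\theta)_+$ thus has an integrable positive part, so this function converges. A positive limit would force $M\to-\infty$. Hence $\limsup M\le\theta$, which proves (13).

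*Proof of (14).* Take $\eta>\limsup\int_t^{t+1}\rho$, and put $q=\rho+\psi$. For large $T$, $\int_T^{T+2}q\le3\eta$. By (6), $\iota\in U$ wherever $M>q$. If $U$ is empty, then $M\le q$ a.e. and we are done. Otherwise, let $n=|U|$.

We claim that there is a constant $C_*$, depending only on the network, such that for every $r>0$ and all sufficiently large $T$,

$$M(T)\le r\quad\Longrightarrow\quad\int_T^{T+2}M\le C_*\eta.\tag{15}$$

To prove this, relabel the followers so that $\delta_k=d_k(T)$ is nonincreasing in $k$. For large $T$, we have $U=\{1,\dots,n\}$, and $\delta_n\to\infty$ as $T\to\infty$. Let $I$ be the largest subinterval of $[T,T+2]$ that starts at $T$ and satisfies

$$\sigma:=\int_I\|s\|\le\delta_n^{1/4}.$$

For large $T$, we have $2w\le\delta_n$, and $d_j\le2\delta_k$ on $I$ whenever $k\le n$ and $j\ge k$. Partition $I$, up to a null set, into

$$I_0=I\cap\{M\le q\},\qquad I_k=I\cap\{M>q,\ \iota=k\},\quad1\le k\le n.$$

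Let $J_k=\int_{I_k}M$, so that $J_0\le3\eta$.

Fix $1\le k\le n$, and define $m_k=\max_{j\ge k}\zeta_j$ and $S_k=\max_Im_k$. This maximum omits the $k-1$ fastest followers. Lemma 3.1 gives the following two facts.

- On $I_j$ with $j\ge k$, we have $m_k=M$ and $\dot m_k\le-\delta_j/(2\bar g)$.
- On $I_j$ with $j<k$, we have $m_k\le M$ and $|\dot m_k|\le C(\delta_k+\|s\|)$.

Integrate $m_k\dot m_k$ once up to a time at which $m_k=S_k$, and once over all of $I$. Adding the results gives

$$S_k^2+\delta_kJ_k\le C\Big(r^2+\delta_k\sum_{j<k}J_j+S_k\sigma\Big).$$

After absorbing $CS_k\sigma$ by Young's inequality, we find

$$J_k\le C\sum_{j<k}J_j+C\,\frac{r^2+\sigma^2}{\delta_n}.$$

The last fraction is at most $\eta$ for large $T$. Induction on $k$ yields $\int_IM\le C_*\eta$. By (5), $\sigma\le C\eta<\delta_n^{1/4}$ for large $T$. Hence $I=[T,T+2]$, and (15) is proved.

Theorem 3.2 and (5) give $\int_0^TM\le C_1\eta T$ for large $T$, where $C_1$ does not depend on $f$. With $r=\max(2C_1,C_*)\eta$, there are consequently arbitrarily large $T_0$ with $M(T_0)\le r$. By (15), there is $T_1\in[T_0+1,T_0+2]$ with $M(T_1)\le r$, and we can continue inductively. Every late unit interval is covered by two of the intervals $[T_j,T_j+2]$. Thus $\limsup\int_t^{t+1}M\le2C_*\eta$, which proves (14). ∎

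Consider now the condition

$$\lim_{h\downarrow0}\ \sup_{t\ge0}\int_t^{t+1}|u_0(r+h)-u_0(r)|\,dr=0.\tag{16}$$

It holds for uniformly continuous inputs, for periodic locally integrable inputs, for inputs whose variation on unit intervals is uniformly bounded, and for finite sums of these.

**Corollary 3.5.** *If (16) holds, then $\int_t^{t+1}\|e_u\|\to0$. If $u_0$ is uniformly continuous, then $e_u(t)\to0$.*

**Proof:** For small $h$, put $f(t)=h^{-2}\int_0^h\int_0^hu_0(t+r+r')\,dr\,dr'$. Then $|\dot f(t)|\le h^{-2}\int_t^{t+h}|u_0(r+h)-u_0(r)|\,dr$, so $f$ is Lipschitz. As $h\to0$, the right-hand side of (14) tends to zero. So does that of (13) if $u_0$ is uniformly continuous. ∎

We next consider a standard Brownian motion $W$ as the input. For a first-order leader, this is the white-noise acceleration model of a maneuvering target.

**Theorem 3.6.** *Let $u_0=W$. Almost surely, every follower satisfies $d_i(t)\asymp\sqrt t$ for large $t$, and*

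$$c\le\limsup_{t\to\infty}\frac{\sqrt t}{\log t}\,|e_{u,i}(t)|\le C.$$

*If, in addition, $a_{ij}=a_{ji}$ for all $i,j$ and the initial state is deterministic, then almost surely*

$$\lim_{t\to\infty}\frac1t\sum_i\frac{d_i(t)^2}{\tau_i}=\sum_ib_i.\tag{17}$$

**Proof:** Let $T$ range over the powers of two. Each exceptional event below has probabilities that are summable over these $T$. By the Borel–Cantelli lemma, it may be ignored for large $T$.

*Step 1: upper bound on the gains.* Put $w=\sqrt T$. The equation $dY=-w\,\mathrm{sgn}(Y)\,dt+dW$, $Y(0)=0$, has a strong solution because its drift is bounded and measurable (Zvonkin, 1974). The function $f=W-Y$ is $w$-Lipschitz. Itô's formula gives

$$Y(T)^2+2w\int_0^T|Y|\,dt=T+2\int_0^TY\,dW.$$

Taking expectations here and in Itô's formula for $|Y|^3$, we obtain

$$\mathbb E\int_0^TY^2\le w^{-1}\,\mathbb E\int_0^T|Y|\le\tfrac12.$$

Hence $2\int_0^TY\,dW\le T$ except with probability $2/T^2$, and then $K(T)\le2\sqrt T$. Theorem 3.2 and monotonicity give $D(t)+E(t)\le C\sqrt t$ for large $t$.

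*Step 2: lower bound on each gain.* Fix an integer $n\ge1$ and put $h=n/T$. The variable $Z=\int_0^{T/2}|W(t+h)-W(t)|\,dt$ has mean $\sqrt{nT/(2\pi)}$. Its variance is at most $Th^2$, since disjoint increments are independent. By Chebyshev's inequality, $Z\ge\sqrt{nT}/4$ except with probability $O(n/T^2)$. Applying (11) to the function $f_i$ of (10) gives

$$\sqrt{nT}/4\le C\sqrt T+Cn\,d_i(T).$$

A sufficiently large fixed $n$ yields $d_i(T)\ge c\sqrt T$. Monotonicity extends this to all large times.

*Step 3: upper bound on the error.* Now let $w=c\sqrt T$, with $c$ so small that $d_i\ge2w$ on $[T,\infty)$ for all $i$. Put $\ell=2w^{-1}\log T$. For fixed $r$, the exponential martingale inequality gives

$$\mathbb P\Big(\sup_{t\ge r}\big(|W(t)-W(r)|-w(t-r)\big)>\ell\Big)\le2e^{-2w\ell}=2T^{-4}.$$

Take a union bound over the multiples of $1/T$ in $[0,4T]$, and compare an arbitrary $r$ with the preceding multiple. This shows that

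$$|W(t)-W(r)|\le w|t-r|+2\ell+2w/T\qquad(0\le r,t\le4T).$$

The $w$-Lipschitz function $f(t)=\min_{r\in[0,4T]}(W(r)+w|t-r|)$ therefore satisfies $\rho\le\eta:=C\log T/\sqrt T$ on $[0,4T]$.

At some time in $[T,2T]$, we have $\|e_u\|\le E(2T)/T\le C/\sqrt T$, and thus $M\le C\eta$. By (6), $M$ cannot increase on $[T,4T]$ while it exceeds $\eta$. Hence $\|e_u\|\le C\eta$ on $[2T,4T]$.

*Step 4: lower bound on the error.* On $[T,2T]$, the preceding steps give $|\dot{\hat u}_i|\le\Lambda:=C_0\sqrt T$ with a deterministic $C_0$. Put $h=\log T/(4\Lambda^2)$. An increment of $W$ over a time $h$ exceeds $2\Lambda h=\sqrt{h\log T}$ with probability at least $1/T$, for large $T$. The interval $[T,2T]$ contains $\lfloor T/h\rfloor$ independent increments. One of them thus exceeds $2\Lambda h$, except with probability $\exp(-cT/\log T)$. At one of its endpoints, $|e_{u,i}|\ge\Lambda h/2\ge c\log T/\sqrt T$.

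*Step 5: the symmetric case.* Here $H$ is positive definite. For two solutions with the same input, distinguished by a prime,

$$(s_i-s_i')(d_i\xi_i-d_i'\xi_i')\ge(d_i-d_i')(|s_i|-|s_i'|).$$

It follows that $(\hat u-\hat u')^\top H(\hat u-\hat u')+\sum_i(d_i-d_i')^2/\tau_i$ is nonincreasing. The solution is therefore unique. By compactness and the closed graph of (3), it depends continuously and causally on the input path, so it is adapted.

For $V=e_u^\top He_u+\sum_id_i^2/\tau_i$, Itô's formula gives

$$dV=\Big(\sum_ib_i-2s^\top s\Big)dt-2\,\mathbf 1^\top s\,dW.$$

Since $s\to0$, the stochastic integral has quadratic variation $o(t)$ and is itself $o(t)$ almost surely. As $e_u\to0$, (17) follows. ∎

Boundedness and smoothness of the input do not suffice for convergence. To see where the observer fails, let $\phi$ be a nonconstant $C^1$ function of period one, with mean $\phi_{\rm av}$ and median $\phi_{\rm med}$. By continuity, for every $\varepsilon>0$, each of the sets $\{\phi<\phi_{\rm med}+\varepsilon\}$ and $\{\phi>\phi_{\rm med}-\varepsilon\}$ occupies more than half of a period.

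**Theorem 3.7.** *Let $u_0(t)=\phi(t^\gamma)$ with $\gamma>0$. If $\gamma<2$, then $e_u\to0$. If $\gamma\ge2$, then $\liminf E(T)/T>0$. If $\gamma>2$, then $\hat u_i\to\phi_{\rm med}$ for every $i$.*

**Proof:** For $\gamma\le1$, the input is uniformly continuous, so assume $\gamma>1$. Lemma 3.1 with $f=0$ shows that $\hat u$ and $s$ are bounded. Put $\Lambda(t)=\gamma t^{\gamma-1}\max|\phi'|$. We first show that for each $\varepsilon\in(0,1)$ there is $\nu>0$ such that, for large $T$,

$$d_i(T)\le(1-\varepsilon)\Lambda(T)\quad\Longrightarrow\quad E(T)\ge\nu T.\tag{18}$$

Consider $[(1-\varepsilon')T,T]$ for a small fixed $\varepsilon'$. There, $\hat u_i$ has Lipschitz constant at most $(1-\varepsilon/2)\max|\phi'|$ as a function of the phase $t^\gamma$. On one period, the functions with this property form a closed subset of $L^1$ that excludes $\phi$. Each period thus contributes at least a fixed multiple of $T^{1-\gamma}$ to $E(T)$. The number of periods is of order $T^\gamma$, which proves (18).

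If $\gamma\ge2$, then (18) with $\varepsilon=1/2$ and (4) give $\liminf E(T)/T>0$.

If $\gamma<2$, then $K(T)\le|\phi(0)|+\Lambda(T)=o(T)$. Theorem 3.2 and (18) show that eventually $d_i(t)>(1-\varepsilon)\Lambda(t)$ for all $i$. Take $\varepsilon<1/2$ and $f=(1-2\varepsilon)u_0$. By (6), $g_\iota\dot M\le-\varepsilon\Lambda(t)$ at late times with $M>2\varepsilon\bar b\max|\phi|$. Thus $\limsup\|e_u\|\le C\varepsilon\max|\phi|$, and $\varepsilon$ is arbitrary.

Finally, let $\gamma>2$ and $f=\phi_{\rm med}$. Write $t_n=n^{1/\gamma}$, $P_n=[t_n,t_{n+1}]$ and $h_n=t_{n+1}-t_n$. Since $d_i=O(t)$, the estimates vary by $O(t_nh_n)=o(1)$ on $P_n$. The density of normalized time on $P_n$, with respect to the phase, tends uniformly to one. If $b_i>0$, then $s_i$ equals a constant minus $b_iu_0$ on $P_n$, up to $o(1)$. Its mean absolute value is therefore bounded away from zero, and $d_i\to\infty$.

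Fix $\varepsilon>0$, and suppose that $n$ is large and $M(t_{n+1})\ge\varepsilon$. Let $i=\iota(t_{n+1})$, and assume by symmetry that $z_i(t_{n+1})>0$. By Lemma 2.2, $(Hz)_i\ge\varepsilon/2$ throughout $P_n$.

- If $b_i=0$, then $s_i\ge\varepsilon/2$, so $z_i$ decreases by at least $\varepsilon h_n/2$ on $P_n$.
- If $b_i>0$, then $s_i>0$ whenever $u_0<\phi_{\rm med}+\varepsilon/(2\bar b)$. This occurs on a fraction at least $\frac12+\nu'$ of $P_n$, with $\nu'>0$ independent of $n$. Thus $z_i$ decreases by at least $(2\nu'd_i(t_n)-O(1))h_n\ge\varepsilon h_n/2$.

Consequently, $M(t_{n+1})\le\max\{\varepsilon,\ M(t_n)-\varepsilon h_n/(2\bar g)\}$ for all large $n$. Since $\sum h_n=\infty$ and $\varepsilon$ is arbitrary, $M\to0$. ∎

We can now pass from estimation to tracking.

**Theorem 3.8.** *Under (1)–(3), $x_i-x_0\to0$ for every follower if $u_0$ satisfies (16), if $u_0$ is a chirp as in Theorem 3.7 with $\gamma<2$, and almost surely if $u_0=W$. For such a chirp with $\gamma>2$,*

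$$x_i-x_0\ \to\ (\phi_{\rm med}-\phi_{\rm av})\Big(\frac{g_i}{k_0}+\frac1{k_1}\Big).\tag{19}$$

**Proof:** The errors $e_x=\hat x-x_0\mathbf 1$ and $e=x-x_0\mathbf 1$ obey the Hurwitz cascade

$$\dot e_x=-k_0He_x+e_u,\qquad\dot e=-k_1e+k_1e_x+e_u.$$

In the first three cases, Corollary 3.5 and Theorems 3.6–3.7 allow us to apply Lemma 2.3 with $y=e_u$ and $y_*=0$.

In the last case, $u_0-\phi_{\rm av}$ has integral $O(t^{1-\gamma})$ over each subinterval of $[t,t+1]$, by integration by parts. The lemma then applies with $y_*=(\phi_{\rm med}-\phi_{\rm av})\mathbf 1$. The equilibrium of the cascade is (19). ∎

**Remark 2.** The offset (19) is caused by the adaptive signum term. Removing this term gives the simplified observer $\dot{\hat u}=-He_u$ of Yan and Fang (2019a). For any chirp with $\gamma>1$, Lemma 2.3 shows that this linear observer converges to $\phi_{\rm av}\mathbf 1$ and achieves exact position tracking. Thus there are bounded smooth inputs on which the simplified design succeeds and the adaptive one fails. •

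### 3.4 Extension to Switching Topologies

The characterization of the gain does not require a fixed graph.

**Corollary 3.9.** *Let the graph switch among finitely many leader-rooted graphs at times $0=t_0<t_1<\cdots$, with $t_{k+1}-t_k\ge\Delta>0$. Then Theorem 3.2 and Corollary 3.3 hold, with constants that depend on the family of graphs, the $\tau_i$ and $\Delta$.*

**Proof:** Only the upper bound in Theorem 3.2 needs a change. Define $M$ using the active graph, and take $\bar b$ and $\bar g$ to be maxima over the family. The function $m=\|z\|$ is absolutely continuous, and $m\asymp M$.

Suppose that $m>|u_0-f|$, and say $m=\max_iz_i$. By rootedness, some $i$ with $z_i=m$ listens either to the leader or to a follower with $z_j<m$. Then $s_i>0$, and so $\dot m\le w$. Elsewhere, $m\le C\rho$. Hence $m\dot m$ is bounded by the right-hand side of (7). As before, $S^2\le C\kappa X$, and the positive variation of $m^2$ on $[0,T]$ is at most $C\kappa X$.

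Comparing $m(t_k)^2$ with its average over $[t_k-\Delta,t_k]$ gives

$$\sum_{t_k\le T}m(t_k)^2\le\Delta^{-1}\int_0^Tm^2+C\kappa X\le C\kappa^{1/2}X^{3/2}.$$

Integrating (7) between switches now proves (8), and hence (9), with $\kappa^{1/2}X^{3/2}$ in place of $\kappa X$. The choice $\lambda=\kappa^{1/4}X^{3/4}$ again gives $X\le C\kappa$. ∎

## 4. Second-order Leader-follower Tracking

Let $\dot x_i=v_i$ and $\dot v_i=u_i$ for $i=0,\dots,N$, with unmeasured velocities and a fixed graph. The design of Yan and Fang (2019a) combines (3) with

$$\begin{aligned}u_i&=-k_1(x_i-\hat x_i)-k_2(\hat v_i-\hat v_{0,i})+\hat u_i,\\ \dot{\hat x}_i&=-k_0\Big[\sum_ja_{ij}(\hat x_i-\hat x_j)+b_i(\hat x_i-x_0)\Big]+\hat v_{0,i},\\ \dot\omega_i&=-b_i\hat v_{0,i}-\sum_ja_{ij}(\hat v_{0,i}-\hat v_{0,j})+\hat u_i,\qquad\hat v_{0,i}=\omega_i+b_ix_0,\\ \dot{\bar\omega}_i&=-\hat v_i+u_i,\qquad\hat v_i=\bar\omega_i+x_i.\end{aligned}\tag{20}$$

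Here $k_0,k_1,k_2>0$, and $\hat v_{0,i}$ and $\hat v_i$ are follower $i$'s estimates of $v_0$ and $v_i$.

**Theorem 4.1.** *Under (3) and (20), $x_i-x_0\to0$ and $v_i-v_0\to0$ in each of the three convergent cases of Theorem 3.8. For a chirp with $\gamma>2$, we still have $v_i-v_0\to0$, but*

$$x-x_0\mathbf 1\ \to\ (\phi_{\rm med}-\phi_{\rm av})\Big(\frac{H^{-1}g}{k_0}+\frac{k_2g+\mathbf 1}{k_1}\Big).$$

**Proof:** Let $e_{0v,i}=\hat v_{0,i}-v_0$ and $e_{v,i}=\hat v_i-v_i$. Differentiation gives

$$\dot e_{0v}=-He_{0v}+e_u,\qquad\dot e_x=-k_0He_x+e_{0v},\qquad\dot e_v=-e_v,$$

$$\ddot e+k_2\dot e+k_1e=k_1e_x+k_2(e_{0v}-e_v)+e_u.$$

This is a Hurwitz cascade driven by $e_u$, whose behavior does not depend on the order of the agents. Apply Lemma 2.3 as in Theorem 3.8 and solve for the equilibrium. ∎

**Remark 3.** In this setting, $u_0$ is an acceleration. Theorem 4.1 covers bang-bang maneuvers with a positive minimum time between switches, as well as white-noise jerk. Both are excluded by a bound on $\dot u_0$. The price is that the gains diverge whenever the condition of Corollary 3.3(a) fails. •

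## 5. Case Study

This section evaluates the results on the network of Yan and Fang (2019a). Five followers form an undirected ring with unit weights, $B=\mathrm{diag}(1,0,0,0,0)$, $\tau_i=1$ and $k_0=0.5$. We take $k_1=1$. Here $g=(5,7,8,8,7)^\top$. All conclusions below are derived analytically.

*Hölder inputs.* Let $u_0$ be globally Hölder with exponent $\alpha\in(0,1)$. Linear interpolation on a grid of mesh $1/T$ gives $K(T)=O(T^{1-\alpha})$. The gains are therefore $O(T^{1-\alpha})$, and the average error is $O(T^{-\alpha})$.

Both orders are attained by the Weierstrass function $u_0=\sum_{k\ge0}2^{-k\alpha}\cos(2^{k+1}\pi t)$. For $T=2^k$, testing the increment with $h=1/(2T)$ against $\cos(2^{k+1}\pi t)$ gives $\Omega(T)\ge T^{-\alpha}$, and (12) applies. In this example, the growth exponent of the largest gain reveals the Hölder exponent of the input.

*A square wave.* For $u_0=\mathrm{sgn}\sin(\pi t)$, we have $\Omega(T)=O(1/T)$, so (12) gives $K(T)=O(\sqrt T)$. Conversely, a $w$-Lipschitz function incurs an $L^1$ error of at least $1/(w+2)$ within distance $1/(w+2)$ of each jump. Hence $K(T)\ge2\sqrt{T-2}-2$ for $T\ge2$. The largest gain grows like $\sqrt T$. The continuous estimates cannot converge pointwise to this input, yet position tracking is asymptotically exact.

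*A Brownian input.* For $u_0=\sigma W$ with $\sigma>0$, homogeneity of (3) and (17) give $\sum_id_i(t)^2\sim\sigma^2t$ almost surely. The gains recover the quadratic variation of the leader's input.

*A chirp.* The input $u_0=\sin^4(\pi t^\gamma)$ has $\phi_{\rm med}=1/4$ and $\phi_{\rm av}=3/8$. Tracking is asymptotically exact for $\gamma<2$. For $\gamma>2$, every estimate tends to $1/4$, and the first-order tracking errors converge to $-\frac18(11,15,17,17,15)^\top$ from every initial state.

## 6. Conclusion

We have shown that, on leader-rooted directed graphs, the largest gain of the adaptive input observer measures how well the leader's input can be approximated in $L^1$ by Lipschitz functions. This characterizes bounded gains and vanishing average error. On a fixed graph, the observer gives exact asymptotic tracking for uniformly continuous, bang-bang and Brownian inputs, while sufficiently fast chirps drive it to their median.

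The results concern ideal continuous-time solutions, and the constants have not been optimized in the size of the network. Our conditions for position tracking are sufficient only. A full characterization would also have to decide the critical chirp $\gamma=2$, for which we have proved only that estimation fails.
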